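\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\def \bel {\mathrm{bel}}
\def \N {\mathrm{N}}
\def \J {\mathcal{J}(L)}

\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\textsc{Remark} \stepcounter{remark}\arabic{remark}:}
{\end{quote}}
\newcounter{example}
\newenvironment{example}
{\begin{quote}\textsc{Example} \stepcounter{example}\arabic{example}:}
{\end{quote}}
\newenvironment{proof}{\par\medskip\noindent\textbf{Proof:} }
{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}

\title{An elementary proof of the decomposition of\\
non-dogmatic belief functions on finite lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grabisch showed that a belief function on a finite lattice which is
non-dogmatic, i.e., has nonzero mass at the top element, is a Dempster
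combination of simple support functions with explicit weights, possibly greater
than 1. We give a simpler proof. One weight is free, and choosing it so that all
the weights multiply to 1 turns the problem into a recursion. Existence and
uniqueness follow without logarithms or M\"obius inversion, and the explicit
formula takes one more line. We also give a short proof of Grabisch's second
theorem, which recovers the chain of focal elements from a possibility
distribution with distinct values on a finite autodual distributive lattice.
\end{abstract}

\section{Introduction}
In the theory of evidence of Dempster \cite{dem67} and Shafer \cite{sha76}, the
most elementary pieces of information are the simple support functions, and it
is natural to ask what can be obtained by combining them. Building on Shafer's
work, Smets \cite{sme95} proved that on a finite set one obtains every
non-dogmatic belief function, provided weights greater than 1 are accepted.
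Belief functions were brought to finite lattices by Barth\'elemy \cite{bar00},
and the main theorem of Grabisch \cite[Th.~1]{gra09} extends the decomposition
to this setting. Our purpose is to prove that theorem with fewer means.

The closest earlier argument is Grabisch's own, which is already much shorter
than Shafer's. It proves the product rule for commonality functions, takes
logarithms, subtracts the value at the top element, applies M\"obius inversion
in the dual lattice, and then removes the subtracted term by computing the
transform of a constant. For subsets, the logarithmic form is also used by
Den{\oe}ux \cite{den08}, while Chaveroche, Davoine and Cherfaoui \cite{cdc21}
relate weights and commonalities by a multiplicative version of the inversion
theorem. As we recall it, their relation is Eq.~(\ref{eq:B}) below in the
Boolean case.

We claim neither that relation nor the idea of comparing commonalities, which
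goes back to Shafer. The simplification consists in the following.
\begin{itemize}
\item The decomposition prescribes the product of the weights which are
  \emph{not above} $x$, for each $x$. If all the weights multiply to 1, this is
  the same as prescribing the product of those \emph{above} $x$, which is a
  recursion. This one observation gives both existence and uniqueness among all
  real weights. There are no logarithms, no auxiliary functions and no constant
  to remove.
\item No inversion theorem, additive or multiplicative, is invoked. The M\"obius
  function appears only when the decomposition is already established, in a
  one-line substitution that uses nothing but its definition.
\item The general product rule is replaced by a look at where one simple support
  function moves the mass.
\end{itemize}

The other theorem of \cite{gra09}, which has the longest proof in that paper,
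concerns possibility distributions with distinct values on autodual distributive
lattices. Its proof uses Birkhoff's representation, a recursion on smaller
lattices and a further induction for the masses. We write down the chain of
focal elements directly and finish by counting. Distributivity turns out to be
used only for the last assertion of that theorem.

Section~\ref{sec:back} fixes the notation, Section~\ref{sec:dec} proves the
decomposition, and Section~\ref{sec:nece} treats necessity functions. All
lattices are finite, and the proofs depend on no cited result.

\section{Background}
\label{sec:back}
\subsection{Lattices}
Let $(L,\leq)$ be a lattice with least element $\bot$ and greatest element
$\top\neq\bot$. An element other than $\bot$ is \emph{join-irreducible} if it is
not the join of two strictly smaller elements; \emph{meet-irreducible} elements
are defined dually. We write $\J$ for the set of join-irreducible elements and
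$\eta(x):=\{j\in\J\mid j\leq x\}$. Splitting $x$ into smaller elements as long
as possible shows that $x=\bigvee\eta(x)$. In particular, $x<y$ implies
$\eta(x)\subsetneq\eta(y)$. An empty join is $\bot$, an empty meet is $\top$,
and an empty product is 1.

\subsection{The M\"obius and co-M\"obius transforms}
With a function $m:L\to\mathbb{R}$ we associate
\[
f(x):=\sum_{y\leq x}m(y),\qquad q(x):=\sum_{y\geq x}m(y).
\]
One calls $m$ the \emph{M\"obius transform} or \emph{mass} of $f$, and $q$ its
\emph{co-M\"obius transform} or \emph{commonality}. The commonality determines
the mass, because $m(x)=q(x)-\sum_{y>x}m(y)$ can be evaluated from $\top$
downwards. In the same way $f$ determines $m$, from $\bot$ upwards.

The \emph{M\"obius function} of $L$ \cite{rot64} is the integer-valued function
defined recursively, for $y\leq z$, by
\begin{equation}\label{eq:mu}
\sum_{x:\,y\leq x\leq z}\mu(y,x)=
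\begin{cases}1,&\text{if } z=y,\\ 0,&\text{if } z>y.\end{cases}
\end{equation}

\subsection{Belief functions and related concepts}
The definitions are those of \cite{gra09}. A \emph{mass allocation} is a
nonnegative function $m$ on $L$ of sum 1 with $m(\bot)=0$. The corresponding $f$
is a \emph{belief function}, written $\bel$, and the elements of positive mass
are its \emph{focal elements}. Note that $q(\bot)=1$.

\emph{Dempster's rule} combines two real functions on $L$ through their masses:
\[
(m_1\oplus m_2)(x):=\sum_{y_1\wedge y_2=x}m_1(y_1)m_2(y_2),\qquad x\in L.
\]
It inherits associativity and commutativity from $\wedge$, and the unit mass at
$\top$ is neutral for it.

\section{Decomposition of belief functions on lattices}
\label{sec:dec}
\begin{definition}
For $y\in L$ and $w\in\mathbb{R}$, the \emph{simple support function} $y^w$ is
the function obtained by placing a mass $1-w$ at $y$ and a mass $w$ at $\top$.
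\end{definition}
For $y=\top$ the two masses add up, so $\top^w$ is neutral whatever $w$ is. This
is the free weight mentioned in the abstract.

\begin{theorem}\label{th:1}
Let $\bel$ be a belief function on a finite lattice $L$, with mass $m$ and
commonality $q$, and assume $m(\top)\neq 0$. Then
\begin{equation}\label{eq:dec}
\bel=\bigoplus_{y\in L}y^{w_y}
\end{equation}
holds with
\begin{equation}\label{eq:w}
w_y=\prod_{x\geq y}q(x)^{-\mu(y,x)}.
\end{equation}
Apart from $w_\top$, which may be changed at will, no other real weights satisfy
(\ref{eq:dec}).
\end{theorem}

\begin{proof}
Combining with $y^w$ leaves the share $w$ of the mass of each $z$ in place, and
moves the rest to $z\wedge y$. If $y\geq x$, then $z\wedge y$ is above $x$
exactly when $z$ is; otherwise it never is. So the total mass above $x$ is
unchanged if $y\geq x$, and is multiplied by $w$ otherwise. Starting from the
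unit mass at $\top$, and recalling that the commonality determines the mass, we
see that (\ref{eq:dec}) is equivalent to
\begin{equation}\label{eq:A}
\prod_{y\not\geq x}w_y=q(x),\qquad\forall x\in L.
\end{equation}

Since $q(x)\geq m(\top)>0$, we may consider the complementary system
\begin{equation}\label{eq:B}
\prod_{y\geq x}w_y=\frac{1}{q(x)},\qquad\forall x\in L.
\end{equation}
It has exactly one solution: going down from $\top$, the equation at $x$ gives a
nonzero $w_x$ from the $w_y$ with $y>x$. Its first value is $w_\top=1/q(\top)$,
and we adopt this value in (\ref{eq:A}) too, where $w_\top$ does not occur. Now
each system implies $\prod_{y\in L}w_y=1$: take $x=\top$ in (\ref{eq:A}), or
$x=\bot$ in (\ref{eq:B}). But when this product is 1, the two systems say the
same thing. This proves existence and uniqueness.

Finally, by (\ref{eq:B}) and (\ref{eq:mu}),
\[
\prod_{x\geq y}q(x)^{-\mu(y,x)}
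=\prod_{x\geq y}\,\prod_{z\geq x}w_z^{\mu(y,x)}
=\prod_{z\geq y}w_z^{\sum_{y\leq x\leq z}\mu(y,x)}=w_y,
\]
which is (\ref{eq:w}).
\end{proof}

\begin{remark}
In \cite{gra09} the exponent is printed as $-\mu(x,y)$ with $x\geq y$, the
arguments being taken in the dual order. In the order of $L$ it is $-\mu(y,x)$,
as above. On the lattice of subsets, $\mu(A,B)=(-1)^{|B\setminus A|}$ and
(\ref{eq:w}) is the formula of Smets.
\end{remark}

\begin{remark}
The proof uses only that $q(\bot)=1$ and that $q$ never vanishes. It therefore
applies unchanged to signed masses with these two properties, even when $q$
takes negative values.
\end{remark}

\begin{example}
Take the lattice $M_3=\{\bot,a,b,c,\top\}$, where $a,b,c$ are pairwise
incomparable, with mass $1/4$ on each of $a,b,c,\top$. Then $q(\top)=1/4$ and
$q(a)=q(b)=q(c)=1/2$. System (\ref{eq:B}) gives in turn $w_\top=4$,
$w_a=w_b=w_c=1/2$ and $w_\bot=2$. Indeed,
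$a^{1/2}\oplus b^{1/2}\oplus c^{1/2}$ has mass $1/8$ on each of $a,b,c,\top$ and
$1/2$ on $\bot$. Combining with $\bot^2$ doubles the first four masses and
cancels the last one.
\end{example}

\section{Necessity functions}
\label{sec:nece}
A \emph{$\vee$-negation} is a bijection $n:L\to L$ with
$n(x\vee y)=n(x)\wedge n(y)$ for all $x,y$. Applying $n$ to the equation
$x\vee y=y$ shows that $x\leq y$ if and only if $n(y)\leq n(x)$. Thus $n$ is an
isomorphism of $L$ onto its dual, and $L$ is called \emph{autodual}. In
particular, $n$ exchanges $\bot$ and $\top$, and sends join-irreducible elements
to meet-irreducible ones.

\begin{definition}
A \emph{necessity function} is a map $\N:L\to[0,1]$ with $\N(\bot)=0$,
$\N(\top)=1$ and $\N(x\wedge y)=\min(\N(x),\N(y))$. Its \emph{possibility
function} is $\Pi(x):=1-\N(n(x))$, and the restriction $\pi$ of $\Pi$ to $\J$ is
a \emph{possibility distribution}. A mass allocation \emph{generates} $\pi$ if
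its belief function satisfies $\bel(n(j))=1-\pi(j)$ for all $j\in\J$.
\end{definition}
The definition gives $\Pi(x\vee y)=\max(\Pi(x),\Pi(y))$, so $\Pi$ is isotone.
The next statement is \cite[Th.~2]{gra09}, where $L$ is assumed distributive
throughout.

\begin{theorem}\label{th:2}
Let $L$ be a finite lattice with a $\vee$-negation $n$, and let $\pi$ be a
possibility distribution on $\J=\{j_1,\ldots,j_r\}$ with
$\pi(j_1)<\cdots<\pi(j_r)=1$. Put $\pi(j_0):=0$.
\begin{itemize}
\item[(i)] For each $k=1,\ldots,r$, exactly one $\iota_k\in\J$ satisfies
\begin{equation}\label{eq:iota}
\iota_k\not\leq n(j_k),\qquad \iota_k\leq n(j_l)\quad\text{for } 1\leq l<k.
\end{equation}
\item[(ii)] The elements $\iota_r\vee\cdots\vee\iota_k$, $k=1,\ldots,r$, form
together with $\bot$ a maximal chain $C_\pi$.
\item[(iii)] Exactly one mass allocation generates $\pi$ and has its focal
elements on a chain. It is given by
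\begin{equation}\label{eq:mass}
m(\iota_r\vee\cdots\vee\iota_k)=\pi(j_k)-\pi(j_{k-1}),\qquad k=1,\ldots,r,
\end{equation}
and $m=0$ elsewhere. The only maximal chain containing its focal elements is
$C_\pi$.
\item[(iv)] If $L$ is distributive, $\iota_k$ is the smallest element of
$\J\setminus\eta(n(j_k))$. For $k\geq2$ it is therefore also the smallest
element of $\eta(n(j_{k-1}))\setminus\eta(n(j_k))$.
\end{itemize}
\end{theorem}

The chain used in the proof is the analogue of the level sets of a classical
possibility distribution \cite{dupr88}. The counting step is the familiar one
from Markowsky's extremal lattices \cite{mar92}; see also
\cite[Lemma~2]{tho06}.

\begin{proof}
For $k=1,\ldots,r+1$, put
\[
c_k:=n(j_1\vee\cdots\vee j_{k-1})=n(j_1)\wedge\cdots\wedge n(j_{k-1}),
\]
so that $c_1=\top$ and $c_{r+1}=\bot$. No $j_l$ with $l\geq k$ lies below
$j_1\vee\cdots\vee j_{k-1}$: for $k=1$ this join is $\bot$, and for $k\geq 2$
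its possibility is $\pi(j_{k-1})<\pi(j_l)$. Applying $n$, we get
\begin{equation}\label{eq:key}
c_k\leq n(j_l)\iff k>l.
\end{equation}

(i) and (ii). By (\ref{eq:key}), $c_{k+1}=c_k\wedge n(j_k)<c_k$, hence
\[
\J=\eta(c_1)\supsetneq\eta(c_2)\supsetneq\cdots\supsetneq\eta(c_{r+1})
=\emptyset.
\]
These $r$ steps remove $r$ elements in all, so each removes exactly one. In
particular nothing lies strictly between $c_{k+1}$ and $c_k$, and the chain is
maximal. Condition (\ref{eq:iota}) says precisely that
$\iota_k\in\eta(c_k)\setminus\eta(c_{k+1})$. So $\iota_k$ exists and is unique,
and $c_k=\bigvee\eta(c_k)=\iota_r\vee\cdots\vee\iota_k$.

(iii) The numbers (\ref{eq:mass}) are nonnegative with sum 1. They generate
$\pi$, since (\ref{eq:key}) gives
\[
\bel(n(j_l))=\sum_{k=l+1}^{r}\big(\pi(j_k)-\pi(j_{k-1})\big)=1-\pi(j_l).
\]
For uniqueness, take any mass allocation whose focal elements lie on a chain.
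The focal elements below $x$ and those below $y$ form nested sets, so
$\bel(x\wedge y)=\min(\bel(x),\bel(y))$. Every element of $L$ is a meet of
elements $n(j)$, $j\in\J$, so the values $\bel(n(j))$ determine $\bel$, and
hence the mass. Lastly, $c_2,\ldots,c_r$ are focal, and a maximal chain through
them also contains $\bot$ and $\top$, so it equals $C_\pi$.

(iv) Put $p:=n(j_k)$, and let $j\in\J$ with $j\not\leq p$. As $p$ is
meet-irreducible, distributivity gives
$p\vee(j\wedge\iota_k)=(p\vee j)\wedge(p\vee\iota_k)>p$. Hence some
join-irreducible element below $j\wedge\iota_k$ is not below $p$. This element
satisfies (\ref{eq:iota}), so it is $\iota_k$, and $\iota_k\leq j$.
\end{proof}

\begin{example}
Let $L$ be the nondistributive lattice $N_5$, with maximal chains
$\bot<a<b<\top$ and $\bot<c<\top$. Let $n$ exchange $\bot$ with $\top$ and $a$
with $b$, and fix $c$. For $\pi(a)<\pi(b)<\pi(c)=1$, the chain of the proof is
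$\top$, $n(a)=b$, $n(a\vee b)=a$, $\bot$. Thus $\iota_1=c$, $\iota_2=b$,
$\iota_3=a$, and the masses are $m(\top)=\pi(a)$, $m(b)=\pi(b)-\pi(a)$ and
$m(a)=1-\pi(b)$.
\end{example}

\end{document}
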